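# Sharp Concentration and Uniform Gaussian Limits for Semi-Modular Copula Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-modular inference protects a copula model from misspecified marginals by giving each marginal an influence parameter in $[0,1]$. Recent work shows that, for fixed influence parameters, the semi-modular posterior concentrates at a rate of about $n^{-1/4}$ in regular models. It leaves open the shape of the posterior and the effect of learning these parameters. Under smoothness and moment conditions that allow Gaussian, skew-normal, Clayton and Gumbel copulas, we find the optimal concentration rate for every polynomial order of growth of the limiting loss. In regular models the rate is $n^{-1/2}$ for both copula and marginal parameters, and the posterior is within $O_P(n^{-1/2})$ of a Gaussian in total variation. These results are uniform in the influence parameters, including on the boundary of their range. We also show that some smoothness is necessary for any rate to hold, and that partial cuts can cause undercoverage even in a correct model. Finally, we construct intervals that remain valid however the influence parameters are selected.

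## 1 Introduction

A copula model combines $d$ marginal distributions with a copula function, and an error in any marginal can distort inference about dependence. Smith, Yu, Nott and Frazier (2025) address this with a cut posterior, in which the copula parameters are learned from ranks. Kock, Frazier, Smith and Nott (2026), hereafter KFSN, introduce a semi-modular posterior (SMP) that moves continuously between ranks and fitted marginals. The position of marginal $j$ on this path is set by an influence parameter $\gamma_j$.

The main theorem of KFSN states that, for fixed $\gamma$, the SMP concentrates on a $\gamma$-dependent point. In regular models its rate is $n^{-1/4}$ up to logarithms. The authors expect existing results on the shape of cut posteriors not to apply, and they leave the analysis of a selected $\gamma$ to future work. We sharpen their theorem to the optimal rate, make it uniform in $\gamma$, and treat both shape and selection. Our conditions ask for more smoothness than theirs, and we show that a condition of this kind cannot be avoided.

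The closest results on shape concern the two extreme choices of $\gamma$. Smith et al. (2025) give a Bernstein–von Mises theorem for the fully cut posterior, and Kleijn and van der Vaart (2012) cover the conventional posterior. Liu (2026) proves consistency of rank-based copula pseudo-posteriors without smoothness.

There is also a general theory of Gaussian limits for generalized and multi-stage posteriors. See Miller (2021), Frazier and Nott (2025), Winter, Melikechi and Dunson (2026), Lee, Liu and Nicholls (2025) and, with error bounds, Pompe, Kasprzak and Jacob (2021). The preprint arXiv:2612.44090 obtains such limits uniformly along a path of generalized updates. To our knowledge, the expansions required by this theory have not been established for the SMP.

Three features of the SMP stand in the way. The terms of its pseudo likelihood are dependent through the ranks. Each term averages a possibly unbounded copula density over a cell that can touch the boundary of the unit cube. Also, when tails are misspecified, derivatives in $\gamma$ need not be integrable at the ends of the range of $\gamma$. For the first we adapt the linearization of rank statistics of Ruymgaart, Shorack and van Zwet (1972) and Genest, Ghoudi and Rivest (1995). For the second we use a density bound forced by the uniform marginals of a copula. For the third we work with bounded variation in $\gamma$.

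Section 2 defines the SMP and recalls the existing theorem. Section 3 gives the results on rates, shape and coverage, Section 4 considers selection of $\gamma$, and Section 5 concludes. The assumptions and all proofs are in the Appendix.

## 2 Background

### 2.1 Copula models and ranks

Let $Y_1,\dots,Y_n$ be independent copies of $Y\sim P$ on $\mathbb R^d$, with continuous marginal distribution functions $G_j$. Let $r_{ij}$ be the rank of $Y_{ij}$ within marginal $j$. The working density is
$$
f(y;\theta)=c\{F_1(y_1;\eta_1),\dots,F_d(y_d;\eta_d);\psi\}\prod_{j=1}^d f_j(y_j;\eta_j),\qquad \theta=(\psi,\eta)\in\Theta\subset\mathbb R^{d_\theta},
$$
with prior density $p$. Both the copula and the marginals may be misspecified.

We work on the logit scale. Let $\lambda(u)=\log\{u/(1-u)\}$ and $w(u)=u(1-u)$. For the generic observation $Y$, with $j$th coordinate $Y^{(j)}$, put $U_j=G_j(Y^{(j)})$ and $X=(\lambda(U_1),\dots,\lambda(U_d))$. The same quantities for $Y_i$ are $U_{ij}$ and $X_i$. Define
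$$
A_j(y,\eta)=\lambda\{F_j(y_j;\eta_j)\},\qquad g(x,\psi)=\log c\{\lambda^{-1}(x_1),\dots,\lambda^{-1}(x_d);\psi\}.
$$

### 2.2 Semi-modular inference

For $t\in[0,1]$ let $m_t(a,x)=\lambda\{t\lambda^{-1}(a)+(1-t)\lambda^{-1}(x)\}$. For $\gamma\in[0,1]^d$ and $\varphi=(\psi,\tilde\eta)\in\Theta$, set
$$
q_\gamma(y,x;\varphi)=g\big(\{m_{\gamma_j}(A_j(y,\tilde\eta),x_j)\}_{j\le d},\psi\big)+\sum_{j}\log f_j(y_j;\tilde\eta_j).
$$
The log pseudo likelihood is
$$
\ell_\gamma(\varphi)=\sum_{i=1}^n\log\int_{(0,1)^d}\exp q_\gamma\{Y_i,\hat X_i(\zeta);\varphi\}\,d\zeta,
\qquad \hat X_{ij}(\zeta)=\lambda\Big(\frac{r_{ij}-1+\zeta_j}{n+1}\Big). \tag{1}
$$
This is the extended likelihood of KFSN, including the marginal densities, with the auxiliary variables integrated out and the parameter-free cell volumes removed. In particular, $\ell_{\mathbf 1}$ is the ordinary log likelihood.

The SMP, written $\Pi_\gamma$, is the law of $\theta=(\psi,\eta)$ generated in two stages. First $(\psi,\tilde\eta)$ is drawn from the density proportional to $p\,e^{\ell_\gamma}$. Then $\eta$ is drawn from the density proportional to $p(\psi,\cdot)e^{\ell_{\mathbf 1}(\psi,\cdot)}$.

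### 2.3 The existing concentration result

The limiting loss is $\mathsf L_\gamma(\varphi)=-\mathbb E\,q_\gamma(Y,X;\varphi)$. Let $\varphi_\gamma=(\psi_\gamma,\tilde\eta_\gamma)$ minimize $\mathsf L_\gamma$, let $\eta_\gamma$ minimize $\mathsf L_{\mathbf 1}(\psi_\gamma,\cdot)$, and put $\theta_\gamma=(\psi_\gamma,\eta_\gamma)$. As in Assumptions 2 and 5 of KFSN, identification is expressed by growth conditions:
$$
\mathsf L_\gamma(\varphi)-\mathsf L_\gamma(\varphi_\gamma)\ge c_0\|\varphi-\varphi_\gamma\|^{1/\alpha},\qquad
\mathsf L_{\mathbf 1}(\psi_\gamma,\eta)-\mathsf L_{\mathbf 1}(\theta_\gamma)\ge c_0\|\eta-\eta_\gamma\|^2. \tag{2}
$$
A smooth loss with an interior minimum has $\alpha\le1/2$, and $\alpha=1/2$ is the regular case.

Theorem 1 of KFSN gives radii of order $(M_nr_n)^\alpha$ for $\psi$ and $(M_nr_n)^{1/2}$ for $\eta$. Here $M_n\to\infty$, and $r_n$ is a uniform convergence rate for the loss, equal to $n^{-1/2}\log n$ in their Lemma 1.

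## 3 Large sample behavior of the SMP

Throughout, $\Gamma$ is a compact subset of $[0,1]^d$. It may be a single point or the whole cube. Assumptions 1–4 in Appendix A require a compact parameter space, derivatives of $g$ with polynomial growth, a moment bound for the marginal models, and (2) on $\Gamma$. None of them is a condition on the random function $\ell_\gamma$.

### 3.1 Optimal concentration rates

Define
$$
\epsilon_n=\begin{cases}n^{-1/2},& 1/3\le\alpha\le1/2,\\ n^{-\alpha/(2-2\alpha)},&0<\alpha<1/3.\end{cases}
$$

**Theorem 1.**

*(a) Under Assumptions 1–4, for every $\delta>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-\delta$,*
$$
\sup_{\gamma\in\Gamma}\Pi_\gamma(\|\theta-\theta_\gamma\|>M\epsilon_n)\le Ce^{-M^2/C}\quad\text{for all }M>0 .
$$

*(b) For every $\alpha\in(0,1/2]$ there are a model satisfying Assumptions 1–4 and a $\gamma\in\Gamma$ with the following property. Whenever $\rho_n=o(\epsilon_n)$, both $\Pi_\gamma(\|\psi-\psi_\gamma\|\le\rho_n)$ and $\Pi_\gamma(\|\eta-\eta_\gamma\|\le\rho_n)$ tend to zero in probability.*

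For $\psi$, this improves the earlier rate by a power of $n$ for every $\alpha$. For $\eta$, it replaces $n^{-1/4}$ by $n^{-1/2}$ when $\alpha\ge1/3$. When $\alpha<1/3$, part (b) shows that the rate $n^{-1/4}$ for $\eta$ can fail, because $\eta$ inherits the error in $\psi$.

The sufficient conditions proposed by KFSN for their uniform convergence assumption require only continuity of the copula density in $u$. Continuity alone gives no rate around the minimizer of the limiting loss.

**Proposition 1.** *Let $\rho_n\to0$ and $\gamma\in[0,1)\times[0,1]$. There is a correctly specified bivariate model with known marginals and true value $\psi^*$ such that:*

- *$c$ is continuous in $u$, affine in $\psi$, and takes values in $[1/2,3/2]$;*
- *condition (2) holds with $\alpha=1/2$ and $\psi_\gamma=\psi^*$;*
- *$\Pi_\gamma(|\psi-\psi^*|\le\rho_n)\to0$ in probability along a subsequence.*

### 3.2 Gaussian shape, uniformly in $\gamma$

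Let $H_\gamma=\nabla^2\mathsf L_\gamma(\varphi_\gamma)$, $J_\gamma=\nabla^2_{\eta\eta}\mathsf L_{\mathbf 1}(\theta_\gamma)$ and $R_\gamma=-J_\gamma^{-1}\nabla^2_{\eta\psi}\mathsf L_{\mathbf 1}(\theta_\gamma)$. We show that $H_\gamma$ is nonsingular when $\alpha\ge1/3$. Put
$$
T_\gamma=\begin{pmatrix}I&0\\R_\gamma&0\end{pmatrix},\qquad
Q_\gamma=\begin{pmatrix}0&0\\0&J_\gamma^{-1}\end{pmatrix},\qquad
\Sigma_\gamma=T_\gamma H_\gamma^{-1}T_\gamma^\top+Q_\gamma .
$$
Write $\dot q_\gamma=\nabla_\varphi q_\gamma$ and $x(y)=(\lambda\{G_j(y_j)\})_{j\le d}$, and define
$$
\chi_\gamma(y)=\dot q_\gamma\{y,x(y);\varphi_\gamma\}+\sum_j\mathbb E\Big[\partial_{x_j}\dot q_\gamma(Y,X;\varphi_\gamma)\frac{1\{G_j(y_j)\le U_j\}-U_j}{w(U_j)}\Big], \tag{3}
$$
$$
\iota_\gamma(y)=T_\gamma H_\gamma^{-1}\chi_\gamma(y)+Q_\gamma\nabla\log f(y;\theta_\gamma). \tag{4}
$$
The sum in (3) is the effect of using ranks. At $\gamma=\mathbf 0$ it is the correction of Genest et al. (1995).

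Let $\hat\varphi_\gamma$ maximize $\ell_\gamma$, with $\psi$-component $\hat\psi_\gamma$. Let $\hat\eta_\gamma$ maximize $\ell_{\mathbf 1}(\hat\psi_\gamma,\cdot)$, and put $\hat\theta_\gamma=(\hat\psi_\gamma,\hat\eta_\gamma)$.

**Theorem 2.** *Under Assumptions 1–4 with $\alpha\ge1/3$,*
$$
\sup_{\gamma\in\Gamma}\big\|\Pi_\gamma-\mathcal N(\hat\theta_\gamma,\Sigma_\gamma/n)\big\|_{\rm TV}=O_P(n^{-1/2}).
$$
*Moreover, $\sqrt n(\hat\theta_\gamma-\theta_\gamma)=n^{-1/2}\sum_i\iota_\gamma(Y_i)+o_P(1)$ uniformly on $\Gamma$. As a process in $\gamma$, it converges weakly in the supremum norm to a continuous centered Gaussian process with covariance $\mathbb E\,\iota_\gamma\iota_{\gamma'}^\top$.*

### 3.3 Interpretation and coverage

The scaled posterior covariance is $\Sigma_\gamma$, while the scaled sampling covariance of the center is $\Omega_\gamma=\mathbb E\,\iota_\gamma\iota_\gamma^\top$. KFSN observe that $\gamma$ does not affect the limit point in a correct model. It does affect the reported uncertainty, and always in the same direction.

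Let $D_\gamma=\operatorname{diag}(I,\gamma_1I,\dots,\gamma_dI)$, with blocks matching $(\psi,\eta_1,\dots,\eta_d)$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $P$ has density $f(\cdot;\theta^*)$ for a unique $\theta^*$, which is interior. Suppose that the moment in Assumption 3 is bounded over all distributions in the model. Let the joint and marginal Fisher informations $\mathcal I,\mathcal I_1,\dots,\mathcal I_d$ at $\theta^*$ be nonsingular. Then Assumption 4 holds with $\Gamma=[0,1]^d$, $\alpha=1/2$ and $\theta_\gamma=\theta^*$, and*
$$
H_\gamma=D_\gamma\mathcal ID_\gamma+\operatorname{diag}\{0,(1-\gamma_1^2)\mathcal I_1,\dots,(1-\gamma_d^2)\mathcal I_d\}. \tag{5}
$$
*If $\gamma\le\gamma'$ coordinatewise, then*
$$
\Sigma_\gamma\preceq\Sigma_{\gamma'}\preceq\mathcal I^{-1}\preceq\Omega_\gamma .
$$
*For $a=(a_\psi,0)$, we have $a^\top\Sigma_\gamma a<a^\top\mathcal I^{-1}a$ if and only if $\mathcal I^{-1}a$ has a nonzero $\eta_j$-block for some $j$ with $\gamma_j<1$.*

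Cutting therefore shortens credible intervals without making their center more accurate. For example, take the bivariate normal model with correlation $\rho$ and $\gamma=(t,t)$. By (5), the scaled posterior variance of $\rho$ tends to
$$
\frac{(1-\rho^2)^2}{1+(1-t^2)\rho^2},
$$
whereas the scaled sampling variance is at least $(1-\rho^2)^2$. With $\rho=0.9$ and $t=1/2$, an equal-tailed 95% credible interval has limiting coverage below 88%.

## 4 Inference after selecting the influence parameter

Because they are uniform, the concentration bound in Theorem 1 and the total variation bound in Theorem 2 hold at any data-dependent $\hat\gamma\in\Gamma$. The selected value need not converge, so the lack of identification of $\gamma$ noted by KFSN is no obstacle.

Consider selection by a utility $u_n(\gamma)=\int\sum_i\upsilon(Y_i;\theta)\,\Pi_\gamma(d\theta)$. Suppose that $\upsilon(\cdot;\theta)$ is integrable, and that $\upsilon$ is Lipschitz in $\theta$ with an integrable constant. Let $\Gamma^*$ be the set of maximizers of $\gamma\mapsto\mathbb E\,\upsilon(Y;\theta_\gamma)$ on $\Gamma$.

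**Corollary 1.** *Let Assumptions 1–4 hold.*

*(a) If $u_n(\hat\gamma)\ge\sup_\Gamma u_n-o_P(n)$, then the $\Pi_{\hat\gamma}$-probability of every neighborhood of $\{\theta_\gamma:\gamma\in\Gamma^*\}$ tends to one in probability.*

*(b) Let $\upsilon=\log f$, $\alpha\ge1/3$ and $\mathbf 1\in\Gamma$. If $u_n(\hat\gamma)\ge u_n(\mathbf 1)$, then $\int\|\theta-\theta_{\mathbf 1}\|^2\,\Pi_{\hat\gamma}(d\theta)=O_P(1/n)$.*

Part (b) concerns the utility in the bivariate simulation of KFSN. In large samples it leads back to the limit of the conventional posterior, so it does not remove bias caused by misspecified marginals.

To obtain valid intervals we use simultaneous inference, as in Berk et al. (2013), with multipliers of the kind used for copulas by Rémillard and Scaillet (2009). Let $\hat U_{ij}=r_{ij}/(n+1)$ and $\hat X_{ij}=\lambda(\hat U_{ij})$, and put
$$
\hat\chi_{i\gamma}=\dot q_\gamma(Y_i,\hat X_i;\hat\varphi_\gamma)+\frac1n\sum_{j=1}^d\sum_{l=1}^n\partial_{x_j}\dot q_\gamma(Y_l,\hat X_l;\hat\varphi_\gamma)\frac{1\{Y_{ij}\le Y_{lj}\}-r_{lj}/n}{w(\hat U_{lj})}. \tag{6}
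$$
Define $\hat\iota_{i\gamma}$ and $\hat\Sigma_\gamma$ by substituting $\hat\chi_{i\gamma}$, $\hat\theta_\gamma$, $-\nabla^2\ell_\gamma(\hat\varphi_\gamma)/n$ and $-\nabla^2\ell_{\mathbf 1}(\hat\theta_\gamma)/n$ for their population versions.

Fix a vector $a$ and $\tau\in(0,1)$, and put $\hat\sigma_\gamma^2=a^\top\hat\Sigma_\gamma a$. Let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data. Let $\hat t$ be the $(1-\tau)$-quantile, given the data, of
$$
\sup_{\gamma\in\Gamma}\Big|n^{-1/2}\sum_ie_i\,a^\top\hat\iota_{i\gamma}\Big|\Big/\hat\sigma_\gamma .
$$

**Theorem 4.** *Under the conditions of Theorem 2, if $a^\top\Omega_\gamma a>0$ for some $\gamma\in\Gamma$, then*
$$
\Pr\big\{|a^\top(\hat\theta_\gamma-\theta_\gamma)|\le\hat t\,\hat\sigma_\gamma/\sqrt n\ \text{ for all }\gamma\in\Gamma\big\}\to1-\tau .
$$
*Hence, for any selection rule, the interval at $\hat\gamma$ covers $a^\top\theta_{\hat\gamma}$ with asymptotic probability at least $1-\tau$.*

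## 5 Conclusion

In regular models the SMP concentrates at the parametric rate and is asymptotically Gaussian, uniformly in its influence parameters. Its spread can understate sampling uncertainty, but a single multiplier quantile gives intervals that remain valid after tuning.

The analysis concerns the exact SMP, independent observations and a compact parameter space of fixed dimension. It does not cover variational approximations or time series. We also do not claim that the numbers of derivatives and moments assumed are minimal.

# Appendix

## A Assumptions

**Assumption 1.** The ranges of $\psi,\eta_1,\dots,\eta_d$ are compact convex sets with nonempty interiors, and $\Theta$ is their product. A marginal may have no free parameter. The prior density is positive and Lipschitz on $\Theta$.

**Assumption 2.** For some $\kappa\ge1$, the derivatives $\partial_\psi^k\partial_x^lg$ with $0\le k\le3$ and $k+l\le4$ are continuous and bounded by $C(1+\|x\|)^\kappa$.

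**Assumption 3.** Each $f_j(\cdot;\eta_j)$ is a positive density on a fixed open interval that carries $G_j$. The functions $A_j$ and $\log f_j$ are three times continuously differentiable in $\eta_j$. They and these derivatives are bounded by a function $B(y)\ge1$ with $\mathbb E\,B(Y)^{4(\kappa+1)^2}<\infty$.

**Assumption 4.** There are $\alpha\in(0,1/2]$ and $c_0>0$ such that, for every $\gamma\in\Gamma$, the points $\varphi_\gamma$ and $\theta_\gamma$ are interior to $\Theta$ and (2) holds for all $\varphi$ and $\eta$.

Appendix E checks Assumptions 2 and 3 for standard families. Below, $C$ denotes a finite constant, free of $n$, $\gamma$ and $\varphi$, whose value may change. Probabilities involving suprema are outer probabilities where necessary. We write $P[\cdot]$ for integration over a fresh observation with the sample held fixed, and $\mathbb G_n$ for the empirical process.

## B Expansion of the pseudo likelihood

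Assumptions 1–3 are in force in this section. Put $\bar B=B(Y)+\|X\|$, with sample values $\bar B_i$, and $N=\log(n+1)+\max_i\bar B_i$. Logistic variables have all moments, so
$$
N^{(\kappa+1)^2}=o_P(n^{1/4}),\qquad \mathbb E\,\bar B^{4(\kappa+3)}<\infty. \tag{7}
$$

**Lemma 1.** *For $k\le3$ and $k+l\le4$,*
$$
\|\partial_\varphi^k\partial_x^lq_\gamma(y,x;\varphi)\|\le C\{B(y)+\|x\|\}^{\kappa+k}. \tag{8}
$$
*For $k+l\le2$, the entries of $\partial_\varphi^k\partial_x^lq_\gamma(Y,X;\varphi)$, indexed by $(\gamma,\varphi)\in[0,1]^d\times\Theta$, form a class with $L^2(P)$ bracketing numbers $O(\varepsilon^{-d_\theta-2d})$.*

*Proof.* The function $m_t(a,x)$ moves monotonically from $x$ to $a$ as $t$ increases, and
$$
m_t(a,x)=\log\{e^{a+x}+te^a+(1-t)e^x\}-\log\{1+te^x+(1-t)e^a\}.
$$
A derivative of order $r\ge1$ in $(a,x)$ of either logarithm is a cumulant of a distribution on $\{0,1\}^2$. It is therefore bounded uniformly in $(t,a,x)$. The chain rule gives (8).

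Such a derivative is also a rational function of $t$ of degree at most $r$. Unless constant, it takes each value at most $r$ times, so its total variation in $t$ is uniformly bounded. Define
$$
v_j(t)=\bar B^{-1}\sum_{r=0}^2\|\partial_t\partial^r_{(a,x)}m_t\{A_j,\lambda(U_j)\}\| .
$$
Then $\int_0^1v_j\le C$. For fixed $\varphi$, the chain rule bounds the $\gamma_j$-derivative of any member of the class by $C\bar B^{\kappa+3}v_j(\gamma_j)$.

The measure $\mu_j(I)=\mathbb E[\bar B^{2\kappa+6}\int_Iv_j]$ is atomless, with mass at most $C$. Divide $[0,1]$ into $\lceil\varepsilon^{-2}\rceil$ intervals of equal $\mu_j$-measure. On a product of such intervals $I_j$, the oscillation in $\gamma$ is at most $C\bar B^{\kappa+3}\sum_j\int_{I_j}v_j$. Its squared $L^2$ norm is at most $C\sum_j\mu_j(I_j)\le C\varepsilon^2$.

By (8), the class is Lipschitz in $\varphi$ with constant $C\bar B^{\kappa+3}$. Repeating the construction at each point of an $\varepsilon$-net of $\Theta$ gives the brackets. ∎

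A class with finite $L^1$ bracketing numbers is Glivenko–Cantelli, and one with a finite $L^2$ bracketing integral is Donsker (van der Vaart, 1998, Theorems 19.4 and 19.5). Both conclusions apply to the classes in Lemma 1, and to their products with an independent standard normal variable. By (8) and dominated convergence, $\mathsf L_\gamma$ and its first three derivatives in $\varphi$ are jointly continuous in $(\gamma,\varphi)$.

We next remove the cell averages. Let $\tilde\ell_\gamma(\varphi)=\sum_iq_\gamma(Y_i,\hat X_i;\varphi)$.

**Lemma 2.** *For $k=1,2,3$, $\ \sup_{\gamma,\varphi}\|\nabla^k(\ell_\gamma-\tilde\ell_\gamma)\|\le CN^{k(\kappa+1)^2}=o_P(n^{k/4})$.*

*Proof.* **Step 1: a density bound.** The density $h(x)=e^{g(x,\psi)}\prod_jw\{\lambda^{-1}(x_j)\}$ has standard logistic marginals. By Assumption 2, $h\ge h(x)/C$ on the cube with center $x$ and half-width $(1+\|x\|)^{-\kappa}$. Projecting on the largest coordinate shows that this cube has probability at most $2e^{1-\|x\|_\infty}$. Hence
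$$
h(x)\le Ce^{-\|x\|_\infty/2},\qquad g(x,\psi)\le C+\Big(1-\frac1{2d}\Big)\sum_j|x_j| . \tag{9}
$$
The second bound follows from the first and $w\{\lambda^{-1}(x_j)\}\ge e^{-|x_j|}/4$.

**Step 2: boundary cells.** Let $\nu_i$ be the distribution of $\zeta$ with density proportional to the $i$th integrand $e^q$ in (1), and put $Z=\sum_j\log(1/\zeta_j)$. The $j$th argument of $g$ has absolute value at most $N+\log(1/\zeta_j)$. So (9) gives $q\le CN+\{1-1/(2d)\}Z$, and
$$
\int e^{q+Z/(4d)}d\zeta\le e^{CN}.
$$
With (8), the bound on $q$ also justifies differentiation under the integral.

By Jensen's inequality and (8), $\int e^qd\zeta\ge e^{-CN^\kappa}$. Thus $\mathbb E_{\nu_i}e^{Z/(4d)}\le e^{CN^\kappa}$, and Markov's inequality gives $\mathbb E_{\nu_i}Z^r\le C_rN^{\kappa r}$ for every $r$.

The $k$th derivative of $\log\int e^q$ is a sum, over partitions of the $k$ differentiations, of joint $\nu_i$-cumulants of derivatives of $q$. By (8) it is bounded by $CN^{k\kappa(\kappa+1)}$, as is the corresponding term of $\nabla^k\tilde\ell_\gamma$. We use this bound for the at most $d$ observations that have some $r_{ij}=1$.

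**Step 3: the other cells.** Here $|\hat X_{ij}(\zeta)|\le\log n$. Let $\omega_i$ be the sum of the side lengths of the cell on the logit scale. Then $\omega_i\le2d\log2$, and telescoping gives $\sum_i\omega_i\le2d\log n$.

The oscillation of $\nabla^rq$ over the cell is at most $CN^{\kappa+r}\omega_i$. This bounds the difference between $\mathbb E_{\nu_i}\nabla^kq$ and the value of $\nabla^kq$ at $\hat X_i$. Each higher cumulant is bounded by a constant times a product of oscillations, and hence by $CN^{k(\kappa+1)}\omega_i$. These cells therefore contribute at most $CN^{k(\kappa+1)+1}$ in total. Now apply (7). ∎

Let $\Delta_{ij}=\hat X_{ij}-X_{ij}$. The logit of the $r$th uniform order statistic has the law of $\log(S/S')$, where $S$ and $S'$ are independent gamma variables with shapes $r$ and $n+1-r$. Since $\mathbb E\log^2(S/r)\le C/r$, the value of $\Delta_{ij}$ at rank $r$ has second moment at most $C/\min(r,n+1-r)$. Summing over ranks shows that $\xi_i=\sqrt n\Delta_{ij}$ satisfies
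$$
\frac1n\sum_i|\xi_i|^{3/2}=O_P(1),\qquad\frac1n\sum_i\xi_i^2=O_P(\log n). \tag{10}
$$

In the next lemma an observation may include its multiplier $e_i$.

**Lemma 3.** *Fix $j$. Let $\mathcal K$ be a class with finite $L^1$ bracketing numbers and an envelope $\bar k\in L^3$. Let $b_n$ converge weakly in the supremum norm to a Brownian bridge, with $\mathbb E\,b_n(u)^2=w(u)$. Let the variables $\xi_i$ satisfy (10) and, for every $\varepsilon>0$,*
$$
\max_{i:\,\varepsilon\le U_{ij}\le1-\varepsilon}|\xi_i-(b_n/w)(U_{ij})|=o_P(1).
$$
*Then $\sup_{k\in\mathcal K}\big|n^{-1}\sum_ik(Y_i)\xi_i-P[k\,(b_n/w)(U_j)]\big|=o_P(1)$.*

*Proof.* We have
$$
\mathbb E\int_0^1|b_n/w|^{3/2}\le\int_0^1w^{-3/4}<\infty. \tag{11}
$$
By Hölder's inequality, (10) and (11), the region $U_j\notin[\varepsilon,1-\varepsilon]$ contributes to each term at most $O_P(1)$ times the empirical or population $L^3$ norm of $\bar k$ on that region. The $O_P(1)$ factor is free of $\varepsilon$, and the norms vanish as $n\to\infty$ and then $\varepsilon\to0$.

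On the remaining region, replace $\xi_i$ by $(b_n/w)(U_{ij})$. By asymptotic equicontinuity, with high probability $b_n/w$ is uniformly as close as we wish to a step function on a fixed finite partition, with $O_P(1)$ values. For each interval $I$ of the partition, the class $\{k\,1(U_j\in I)\}$ is Glivenko–Cantelli. This proves the claim. ∎

**Lemma 4.** *Uniformly over $[0,1]^d\times\Theta$,*
$$
\|\nabla^k\ell_\gamma+n\nabla^k\mathsf L_\gamma\|=O_P(\sqrt n)\quad(k=1,2),\qquad\|\nabla^3\ell_\gamma\|=O_P(n). \tag{12}
$$
*Under Assumption 4, $\chi_\gamma$ is centered and square integrable, and $n^{-1/2}\nabla\ell_\gamma(\varphi_\gamma)=\mathbb G_n\chi_\gamma+o_P(1)$ uniformly on $\Gamma$. The process $\mathbb G_n\chi_\gamma$ is asymptotically equicontinuous in $\gamma$.*

*Proof.* By Lemma 2 we may work with $\tilde\ell_\gamma$. The third derivative bound follows from (8), since the empirical moments of $\hat X_i$ are bounded.

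For $k=1,2$, Taylor expansion in $x$ gives
$$
\nabla^k\tilde\ell_\gamma=\sum_i\nabla^kq_\gamma(Y_i,X_i;\varphi)+\sum_{i,j}\partial_{x_j}\nabla^kq_\gamma(Y_i,X_i;\varphi)\Delta_{ij}+O\Big(N^{\kappa+2}\sum_{i,j}\Delta_{ij}^2\Big).
$$
The remainder is $o_P(\sqrt n)$ by (7) and (10). The first sum is $-n\nabla^k\mathsf L_\gamma+O_P(\sqrt n)$ by Lemma 1. The second is $O_P(\sqrt n)$ by Hölder's inequality and (10). This proves (12).

Let $b_{nj}(u)=n^{-1/2}\sum_i(1\{U_{ij}\le u\}-u)$. Since $\lambda'=1/w$, Lemma 3 applies with $\xi_i=\sqrt n\Delta_{ij}$. As $\nabla\mathsf L_\gamma(\varphi_\gamma)=0$, we obtain
$$
n^{-1/2}\nabla\ell_\gamma(\varphi_\gamma)=\mathbb G_n\dot q_\gamma+\sum_jP[\partial_{x_j}\dot q_\gamma\,(b_{nj}/w)(U_j)]+o_P(1), \tag{13}
$$
with the functions evaluated at $\varphi_\gamma$. By Minkowski's inequality, the $j$th correction in (3) has $L^2$ norm at most $C\,\mathbb E[\bar B^{\kappa+1}w(U_j)^{-1/2}]$. This is finite by Hölder's inequality. Fubini's theorem shows that the correction is centered and that the leading terms of (13) equal $\mathbb G_n\chi_\gamma$.

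Uniqueness of the minimizers and compactness make $\varphi_\gamma$ and $\theta_\gamma$ continuous in $\gamma$. By dominated convergence, $\dot q_\gamma$ and $\partial_{x_j}\dot q_\gamma$ at $\varphi_\gamma$ are then $L^3$-continuous in $\gamma$. Equicontinuity follows from the Donsker property for the first term of (13), and from Hölder's inequality and (11) for the others. ∎

## C Proofs of the main results

Given $\delta>0$, fix constants such that the bounds (12) hold with probability at least $1-\delta$ for all large $n$. The deterministic estimates below are made on this event. By continuity, $\varphi_\gamma$ and $\theta_\gamma$ stay a fixed distance from the boundary of $\Theta$.

### C.1 Proof of Theorem 1(a)

**Step 1: reduction.** Suppose $\alpha\ge1/3$ and $H_\gamma v=0$ for some $v\ne0$. The cubic term of $t\mapsto\mathsf L_\gamma(\varphi_\gamma+tv)$ vanishes, since $t=0$ is a minimum. The increase in loss is then $o(|t|^3)$, which contradicts (2). So $H_\gamma$ is positive definite, uniformly on $\Gamma$ by continuity.

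Taylor's theorem near $\varphi_\gamma$, together with (2) away from it, now gives (2) with $\alpha=1/2$. We therefore take $\alpha=1/2$ whenever $\alpha\ge1/3$. With $\beta=1/\alpha\ge2$, in all cases
$$
a_n:=\sqrt n\,\epsilon_n=n\epsilon_n^\beta\ge1 .
$$

**Step 2: the first stage.** We compare increments of the loss, as is usual for M-estimators (van der Vaart, 1998, Section 5.8). Integrating the gradient bound in (12) along a segment gives
$$
\ell_\gamma(\varphi)-\ell_\gamma(\varphi_\gamma)=-n\{\mathsf L_\gamma(\varphi)-\mathsf L_\gamma(\varphi_\gamma)\}+O(\sqrt n\|\varphi-\varphi_\gamma\|). \tag{14}
$$
This is at least $-C$ within distance $n^{-1/2}$ of $\varphi_\gamma$. At $\varphi=\varphi_\gamma+\epsilon_nt$ it is at most $-c_0a_n\|t\|^\beta/2$, once $\|t\|$ exceeds a constant $M_0\ge1$. For $M\ge M_0$, the first-stage probability of $\|\varphi-\varphi_\gamma\|>M\epsilon_n$ is thus at most
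$$
Ca_n^{d_\theta}\int_{\|t\|>M}e^{-c_0a_n\|t\|^\beta/2}dt\le Ce^{-c_0M^2/4}\,a_n^{d_\theta}\int e^{-c_0a_n\|t\|/4}dt\le Ce^{-c_0M^2/4}.
$$
Enlarging $C$ covers $M<M_0$.

**Step 3: the second stage.** Put $v=\sqrt n(\psi-\psi_\gamma)$ and $h=\sqrt n(\eta-\eta_\gamma)$. By (12) and boundedness of $\nabla^2\mathsf L_{\mathbf 1}$,
$$
\ell_{\mathbf 1}(\psi,\eta)-\ell_{\mathbf 1}(\psi,\eta_\gamma)=-n\{\mathsf L_{\mathbf 1}(\psi_\gamma,\eta)-\mathsf L_{\mathbf 1}(\theta_\gamma)\}+O\{(1+\|v\|)\|h\|\}. \tag{15}
$$
This is at most $C(1+\|v\|^2)-c_0\|h\|^2/2$ everywhere, and at least $-C(1+\|v\|)$ when $\|h\|\le1$. Hence
$$
\Pi_\gamma(\|h\|>Ma_n\mid\psi)\le C\exp\{C\|v\|^2-c_0M^2a_n^2/4\}.
$$
For a small fixed $\varepsilon$, this is at most $Ce^{-c_0M^2/8}$ when $\|v\|\le\varepsilon Ma_n$. By Step 2, the remaining values of $\psi$ have probability at most $Ce^{-M^2/C}$. ∎

### C.2 Proof of Theorem 2

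We use the following form of Laplace's method.

**Lemma 5.** *Let $\ell$ and $p$ be defined on a set containing the ball of radius $1/K$ about $t_0$. Let $p$ be $K$-Lipschitz with values in $[1/K,K]$. Let $H$ be symmetric with eigenvalues in $[1/K,K]$, and let $\|z\|\le K$ and $1\le b\le n^{1/4}$. Suppose that $\Lambda(h)=\ell(t_0+h/\sqrt n)-\ell(t_0)$ satisfies*

1. *$|\Lambda(h)-z^\top h+h^\top Hh/2|\le Kn^{-1/2}\{b(1+\|h\|^2)+\|h\|^3\}$ for $\|h\|\le n^{1/4}$;*
2. *$\Lambda(h)\le-\|h\|^2/K$ for $\|h\|>n^{1/4}$.*

*Then, for $n\ge n_0$, the law of $h$ under the density proportional to $pe^\ell$ is within $Cb/\sqrt n$ of $\mathcal N(H^{-1}z,H^{-1})$ in total variation. Here $C$ and $n_0$ depend only on $K$ and the dimension.*

*Proof.* For $\|h\|\le n^{1/4}$, the error in condition 1 is at most $2Kn^{-1/4}(1+\|h\|^2)$. Both $\Lambda(h)$ and its quadratic approximation are therefore at most $C-\|h\|^2/C$. Using $|e^x-e^y|\le|x-y|e^{\max(x,y)}$ and the Lipschitz property of $p$,
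$$
\int_{\|h\|\le n^{1/4}}\Big|\frac{p(t_0+h/\sqrt n)}{p(t_0)}e^{\Lambda(h)}-e^{z^\top h-h^\top Hh/2}\Big|\,dh\le\frac{Cb}{\sqrt n}.
$$
Outside this ball, each function has integral $O(e^{-\sqrt n/C})$. The total Gaussian integral is bounded below, so normalizing preserves the bound. ∎

**Step 1: the first stage.** Apply Lemma 5 to $\ell_\gamma$ with $t_0=\varphi_\gamma$, $H=H_\gamma$, $z=n^{-1/2}\nabla\ell_\gamma(\varphi_\gamma)$ and $b=1$. Condition 1 follows from (12), and condition 2 from (14). Marginalizing gives a Gaussian approximation to the law of $v=\sqrt n(\psi-\psi_\gamma)$ with error at most $C/\sqrt n$.

**Step 2: the second stage.** Fix $\psi$ with $\|v\|\le\log n$, and put $t_0=\eta_\gamma+R_\gamma v/\sqrt n$ and $b=1+\|v\|^2$. By (12) and the definition of $R_\gamma$,
$$
n^{-1/2}\nabla_\eta\ell_{\mathbf 1}(\psi,t_0)=n^{-1/2}\nabla_\eta\ell_{\mathbf 1}(\theta_\gamma)+O(b/\sqrt n),\qquad
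n^{-1}\nabla^2_{\eta\eta}\ell_{\mathbf 1}(\psi,t_0)=-J_\gamma+O(b/\sqrt n).
$$
So condition 1 holds with $H=J_\gamma$ and $z=n^{-1/2}\nabla_\eta\ell_{\mathbf 1}(\theta_\gamma)$. Condition 2 follows by using (15) at $\eta$ and at $t_0$, because $\|v\|=o(n^{1/4})$.

Integrate the error $Cb/\sqrt n$ against the Gaussian law of $v$ from Step 1. That law gives mass $o(n^{-1/2})$ to $\|v\|>\log n$. Hence the law of $\sqrt n(\theta-\theta_\gamma)$ under $\Pi_\gamma$ is within $C/\sqrt n$ of $\mathcal N(Z_{n\gamma},\Sigma_\gamma)$, where
$$
Z_{n\gamma}=n^{-1/2}\{T_\gamma H_\gamma^{-1}\nabla\ell_\gamma(\varphi_\gamma)+Q_\gamma\nabla\ell_{\mathbf 1}(\theta_\gamma)\}.
$$

**Step 3: the center.** By (14) and (15), $\hat\varphi_\gamma$ and $\hat\theta_\gamma$ lie within $C/\sqrt n$ of $\varphi_\gamma$ and $\theta_\gamma$, so they are interior. Expanding their first-order conditions with (12) gives
$$
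\sqrt n(\hat\theta_\gamma-\theta_\gamma)=Z_{n\gamma}+O(n^{-1/2}).
$$
The matrices $\Sigma_\gamma$ are uniformly positive definite, so this change of center costs $O(n^{-1/2})$ in total variation.

By Lemma 4, $Z_{n\gamma}=\mathbb G_n\iota_\gamma+o_P(1)$ uniformly, and $\iota_\gamma$ is centered. Lemmas 1 and 4, with continuity of the matrices in (4), give asymptotic equicontinuity. The multivariate central limit theorem gives the finite-dimensional limits. ∎

### C.3 Proof of Theorem 3

Write $f^*$, $f_j^*$ and $s$ for the joint density, marginal densities and joint score at $\theta^*$. We use the identity
$$
\nabla_\theta\mathbb E_\theta k(Y,\theta)=\mathbb E_\theta\{\nabla_\theta k+k\,\nabla\log f(Y;\theta)\}, \tag{16}
$$
for scalar $k$ that is continuously differentiable in $\theta$ with $|k|+\|\nabla_\theta k\|\le CB^{\kappa+2}$. To justify it, note that the expression inside the expectation on the right is $O(B^{2\kappa+3})$. Its expectation is continuous in $\theta$, by Scheffé's lemma and the uniform moment bound. Integrating along segments and applying Fubini's theorem gives (16). In particular, the usual information identities hold.

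**Step 1: identification.** Given $\varphi$, put $\bar f_j=\gamma_jf_j+(1-\gamma_j)f_j^*$. Let $\bar f$ have these marginals and copula density $c(\cdot;\psi)$. By concavity of the logarithm,
$$
\mathsf L_\gamma(\varphi)-\mathsf L_\gamma(\theta^*)=\mathrm{KL}(f^*\|\bar f)+\sum_j\mathbb E\log\frac{\bar f_j}{f_j}\ge\mathrm{KL}(f^*\|\bar f)+\sum_j(1-\gamma_j)\mathrm{KL}(f_j^*\|f_j).
$$
If the right side vanishes, the first term gives $f_j=f_j^*$ when $\gamma_j>0$, and the sum gives this when $\gamma_j=0$. Then $f(\cdot;\varphi)=f^*$. So $\theta^*$ is the unique minimizer.

**Step 2: the Hessian.** At $\theta^*$ the argument of the copula density is $U$, for every $\gamma$. The chain rule therefore gives
$$
-\nabla^2q_\gamma=D_\gamma WD_\gamma-\operatorname{diag}\big(0,\{\gamma_j\,\partial_{u_j}\!\log c\;\nabla^2F_j+\nabla^2\log f_j\}_{j\le d}\big),
$$
where $W$ is an integrable matrix that is free of $\gamma$. Differentiating $\int c\,du_{-j}=1$, which (9) permits, gives $\mathbb E(\partial_{u_j}\log c\mid U_j)=0$. Thus
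$$
H_\gamma=D_\gamma(\mathbb EW)D_\gamma+\operatorname{diag}(0,\mathcal I_1,\dots,\mathcal I_d).
$$
Using $H_{\mathbf 1}=\mathcal I$ yields (5). This matrix is positive definite, so Step 1 and compactness give Assumption 4.

**Step 3: the posterior covariance.** Let $a=(a_\psi,0)$. Substituting $b=D_\gamma z$ in $a^\top H_\gamma^{-1}a=\max_z(2a^\top z-z^\top H_\gamma z)$ gives
$$
a^\top H_\gamma^{-1}a=\max_b\Big\{2a^\top b-b^\top\mathcal Ib-\sum_j(\gamma_j^{-2}-1)b_j^\top\mathcal I_jb_j\Big\}.
$$
Here $b_j$ is the $\eta_j$-block, and $\gamma_j=0$ imposes $b_j=0$. The maximum is nondecreasing in $\gamma$. It equals $a^\top\mathcal I^{-1}a$ exactly when the penalty vanishes at the unique unpenalized maximizer $\mathcal I^{-1}a$.

The matrices $T_\gamma$ and $Q_\gamma$ are free of $\gamma$, every vector in the range of $T_\gamma^\top$ has zero $\eta$-block, and $\Sigma_{\mathbf 1}=\mathcal I^{-1}$. The claims about $\Sigma_\gamma$ follow.

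**Step 4: the sampling covariance.** Apply the inequality in Step 1 with any interior $\theta$ as the truth. It gives $\mathbb E_\theta\,\dot q_\gamma\{Y,A(Y,\eta);\theta\}=0$. Differentiating at $\theta^*$ by (16),
$$
\mathbb E(\dot q_\gamma s^\top)+\sum_j\mathbb E(\partial_{x_j}\dot q_\gamma\,\nabla_\theta A_j^\top)=H_\gamma .
$$
Also, $\mathbb E[1\{Y^{(j)}\le t\}s]=\nabla_\theta F_j(t;\eta_j^*)$ and $\nabla_\theta A_j=\nabla_\theta F_j/w(U_j)$. By (3), the display therefore says that $\mathbb E(\chi_\gamma s^\top)=H_\gamma$. Hence $\mathbb E(\iota_\gamma s^\top)=T_\gamma+Q_\gamma\mathcal I=I$, and
$$
\Omega_\gamma-\mathcal I^{-1}=\operatorname{Var}(\iota_\gamma-\mathcal I^{-1}s)\succeq0. \qquad ∎
$$

### C.4 Proof of Corollary 1

The uniform law of large numbers and Theorem 1(a) give $\sup_\Gamma|u_n(\gamma)/n-\mathbb E\,\upsilon(Y;\theta_\gamma)|=o_P(1)$. The limit is continuous, so the distance from $\hat\gamma$ to $\Gamma^*$ tends to zero in probability. Continuity of $\theta_\gamma$ and Theorem 1(a) prove (a).

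For (b), note that $\varphi_{\mathbf 1}=\theta_{\mathbf 1}$. By (14),
$$
-C-Cn\|\theta-\theta_{\mathbf 1}\|^2\le\ell_{\mathbf 1}(\theta)-\ell_{\mathbf 1}(\theta_{\mathbf 1})\le C-n\|\theta-\theta_{\mathbf 1}\|^2/C .
$$
Integrate the upper bound against $\Pi_{\hat\gamma}$ and the lower bound against $\Pi_{\mathbf 1}$. Since $u_n(\hat\gamma)\ge u_n(\mathbf 1)$,
$$
n\int\|\theta-\theta_{\mathbf 1}\|^2d\Pi_{\hat\gamma}\le C+Cn\int\|\theta-\theta_{\mathbf 1}\|^2d\Pi_{\mathbf 1}.
$$
The right side is $O_P(1)$ by Theorem 1(a). ∎

### C.5 Proof of Theorem 4

**Step 1: linearization.** We show that, uniformly on $\Gamma$ and under the joint law of data and multipliers,
$$
n^{-1/2}\sum_ie_i\hat\iota_{i\gamma}=n^{-1/2}\sum_ie_i\iota_\gamma(Y_i)+o_P(1). \tag{17}
$$
The estimated matrices are uniformly consistent by (12).

Expand the first term of (6) in $x$, as in Lemma 4. The remainder stays negligible because $\max_i|e_i|=O_P(\sqrt{\log n})$. The linear term is $o_P(1)$ by Lemma 3, applied to $\{e\,\partial_{x_j}\dot q_\gamma\}$, because $e$ is centered and independent of $Y$.

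The class $\{e\,\dot q_\gamma\}$ is centered, Donsker and $L^2$-Lipschitz in $\varphi$. So $\hat\varphi_\gamma$ may be replaced by $\varphi_\gamma$. The same argument replaces $\hat\theta_\gamma$ by $\theta_\gamma$ in $\nabla\log f$.

The $j$th correction in (6) contributes $n^{-1}\sum_l\partial_{x_j}\dot q_\gamma(Y_l,\hat X_l;\hat\varphi_\gamma)\xi_l$, where
$$
\xi_l=\frac{n^{-1/2}\sum_ie_i(1\{Y_{ij}\le Y_{lj}\}-r_{lj}/n)}{w(\hat U_{lj})}.
$$
Given the data, $\xi_l$ is centered with variance at most $Cn/\min(r_{lj},n+1-r_{lj})$, so (10) holds. By the Cauchy–Schwarz inequality, replacing $(\hat X_l,\hat\varphi_\gamma)$ by $(X_l,\varphi_\gamma)$ costs $O_P(N^{\kappa+2}n^{-1/2}\log n)=o_P(1)$. Lemma 3 with $b_n(u)=n^{-1/2}\sum_ie_i(1\{U_{ij}\le u\}-u)$ now gives (17).

**Step 2: the quantile.** We use two independent sets of multipliers, following Bücher and Kojadinovic (2019). The process on the right of (17) is asymptotically equicontinuous, by the argument in Lemma 4. The central limit theorem shows that the two multiplier processes converge jointly to independent copies of the Gaussian limit $\mathbb Z$ in Theorem 2.

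Let $F$ be the distribution function of $\sup_\Gamma|a^\top\mathbb Z_\gamma|/(a^\top\Sigma_\gamma a)^{1/2}$. The supremum of a bounded separable Gaussian process can have an atom only at the left end of its support (Tsirelson, 1975). Here the process is centered and continuous, so that endpoint is zero. It is not an atom, because some $a^\top\Omega_\gamma a>0$. Thus $F$ is continuous.

At each $t$, the conditional distribution function of the multiplier supremum has mean tending to $F(t)$ and second moment tending to $F(t)^2$. It therefore converges to $F$ in probability, uniformly in $t$, and $F(\hat t)\to1-\tau$ in probability. By Theorem 2, $F$ is also the limit law of $\sup_\Gamma\sqrt n|a^\top(\hat\theta_\gamma-\theta_\gamma)|/\hat\sigma_\gamma$. The result follows. ∎

## D Lower bounds

### D.1 Proof of Theorem 1(b)

For $\alpha\ge1/3$, the claim follows from Theorem 2 and positive definiteness of $\Sigma_\gamma$, for instance in the bivariate normal model. Now let $\beta=1/\alpha>3$.

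**Step 1: the model.** Let $Y$ be uniform on $(0,1)^2$, let the prior be uniform, and take $\Gamma=\{\mathbf 0\}$. The second marginal is known, and $F_1(y;\eta)=y+\eta\sin(\pi y)/\pi$. Define
$$
\phi(z)=-\int_0^1\log(1+z\cos\pi v)\,dv,\qquad\Lambda(t,b)=\int_0^1\phi(t\cos\pi u+b\cos2\pi u)\,du .
$$
The function $\phi$ is even and strictly convex. For small $b_0>0$, it follows that $\partial_b\Lambda(0,b_0)>0$ and $\partial_t\Lambda(0,b_0)=0$. The implicit function theorem gives a $C^3$ function $b(\psi)$ near zero, with $b(0)=b_0$, $b'(0)=0$ and
$$
\Lambda\{\psi,b(\psi)\}=\Lambda(0,b_0)+|\psi|^\beta .
$$
Take
$$
c(u;\psi)=1+\{\psi\cos\pi u_1+b(\psi)\cos2\pi u_1\}\cos\pi u_2 .
$$
Up to a constant, $\mathsf L_{\mathbf 0}=|\psi|^\beta+\phi(\tilde\eta)$. Integration by parts gives
$$
\partial_\eta\mathsf L_{\mathbf 1}(\psi,0)=-\int_0^1\phi\{\psi\cos\pi y+b(\psi)\cos2\pi y\}\cos\pi y\,dy .
$$
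This vanishes at $\psi=0$, where its derivative is $-\partial_b\Lambda(0,b_0)/2\ne0$. Also $J=\partial_\eta^2\mathsf L_{\mathbf 1}(0,0)\to1/2$ as $b_0\to0$. So for small $b_0$ and a small square $\Theta$ about the origin, Assumptions 1–4 hold with $\theta_{\mathbf 0}=0$ and $R=R_{\mathbf 0}\ne0$.

**Step 2: the posterior location.** By Lemma 4, $Z_n=n^{-1/2}\partial_\psi\ell_{\mathbf 0}(0)$ is asymptotically normal. The $\psi$-component of $\chi_{\mathbf 0}$ is the copula score plus an additive function of $(u_1,u_2)$. The score is continuous and nonzero, and it vanishes on both lines $u_1=1/2$ and $u_2=1/2$. It is therefore not additive, and the limiting variance is positive.

The first stage factorizes over $\psi$ and $\tilde\eta$. By (12), locally uniformly in $(t,t')$,
$$
\ell_{\mathbf 0}(\epsilon_nt,0)-\ell_{\mathbf 0}(0,0)=a_n\{Z_nt-|t|^\beta+o_P(1)\},
$$
$$
\ell_{\mathbf 1}(\epsilon_nt,\epsilon_nt')-\ell_{\mathbf 1}(\epsilon_nt,0)=a_n^2\{JRtt'-Jt'^2/2+o_P(1)\}.
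$$
Here $a_n\to\infty$, and part (a) confines $\theta/\epsilon_n$ to compact sets with high posterior probability. The posterior of $\theta/\epsilon_n$ therefore concentrates at $(t_n,Rt_n)$, where
$$
t_n=\operatorname{sign}(Z_n)(|Z_n|/\beta)^{1/(\beta-1)} .
$$
The limit law of $t_n$ has no atom at zero, which proves the claim. ∎

Adding an independent third coordinate with known marginal and $\gamma_3=1/2$ leaves this posterior unchanged. The example thus also applies when some $\gamma_j$ is required to lie in $(0,1)$.

### D.2 Proof of Proposition 1

Take uniform marginals, a uniform prior on $[0,1/2]$, $\psi^*=1/4$, and
$$
c(u;\psi)=1+\psi\,a(u_1)\cos\pi u_2 .
$$
Here $a$ is continuous and not identically zero, with $|a|\le1$ and $\int_0^1a=0$. Every such $a$ gives the first two properties. We construct one that gives the third.

Fix a trigonometric polynomial $a_0$ with period one and mean zero, and $\tau>0$ with $\|a_0\|_\infty+\tau<1$. For now let $a=a_0+\tau\cos(2\pi K\,\cdot)$ depend on $n$ through $K=\lfloor n^{3/4}\rfloor$. Put $V_i=\gamma_1U_{i1}+(1-\gamma_1)\hat U_{i1}$.

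**Step 1: equidistribution.** We claim that the empirical law of $(U_{i1},KU_{i1},KV_i)$ modulo one converges in probability to the uniform law on the torus. Its Fourier coefficient at a nonzero integer vector $(k_0,k_1,k_2)$ is
$$
\frac1n\sum_r\exp\big[2\pi\mathrm i\{\mu U_{(r)}+\nu r/(n+1)\}\big],\qquad\mu=k_0+K(k_1+\gamma_1k_2),\quad\nu=K(1-\gamma_1)k_2,
$$
where the $U_{(r)}$ are uniform order statistics.

Suppose $k_1+\gamma_1k_2\ne0$. If $(r'-r)/n$ lies in a compact subset of $(0,1)$, then $U_{(r')}-U_{(r)}$ has a unimodal beta density of height $O(\sqrt n)$. Integration by parts bounds its characteristic function at $2\pi\mu$ by $O(\sqrt n/K)$. The mean square of the coefficient therefore tends to zero.

Suppose instead $k_1+\gamma_1k_2=0$. Then $\mu=k_0$, and we may replace $U_{(r)}$ by $r/(n+1)$. This leaves a geometric average with frequency $k_0+\nu$. The frequency is either a fixed nonzero integer, or it diverges and is $o(n)$. In both cases the average tends to zero.

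**Step 2: bias.** The $i$th cell average of $c$ is $1+\psi\bar a_i\cos\pi U_{i2}+o_P(1)$ uniformly, where $\bar a_i=a_0(U_{i1})+\tau\cos2\pi KV_i$. Given the first coordinates, the $U_{i2}$ are independent with densities $c(U_{i1},\cdot;\psi^*)$. Step 1 and the conditional law of large numbers give
$$
\ell_\gamma(\psi)/n\to\Lambda(\psi)=\mathbb E\big[\{1+\psi^*a_0(W_0)b\}\log(1+\psi\bar ab)\big]
$$
in probability. Here $W_0,W_1,W_2$ are independent uniform variables, $S=\cos2\pi W_1$, $b=\cos\pi W_2$ and $\bar a=a_0(W_0)+\tau S$. The convergence is uniform in $\psi$, since the functions are equi-Lipschitz. Now
$$
\Lambda'(\psi^*)=-\psi^*\tau\,\mathbb E\Big[S\,\frac{\bar ab^2}{1+\psi^*\bar ab}\Big]<0,
$$
because $S$ is centered and the fraction is strictly increasing in $S$. Hence some fixed neighborhood of $\psi^*$ has posterior probability tending to zero.

**Step 3: iteration.** Start from $a_0=0$, and at stage $k$ add a term $\tau_k\cos(2\pi K_k\,\cdot)$. By Step 2 we can choose $n_k>n_{k-1}$, with $K_k=\lfloor n_k^{3/4}\rfloor$, such that at sample size $n_k$
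$$
\mathbb E\,\Pi_\gamma(|\psi-\psi^*|\le\rho_{n_k})<1/k .
$$
For fixed $n_k$, this expectation is continuous in $a$ in the supremum norm. Take $\tau_1=1/2$. Choose the later amplitudes so small that they sum to less than $1/2$, and that all terms after the $k$th together change the $k$th expectation by at most $1/k$. The uniform limit $a$ has the required properties. ∎

## E Primitive conditions for Assumptions 2 and 3

**Proposition 2.** *Assumption 2 holds for the following copulas, with parameters that are smooth functions of $\psi$ on its compact range:*

- *Gaussian and skew-normal copulas with nonsingular correlation matrix;*
- *Clayton copulas with parameter $\vartheta>0$;*
- *bivariate Gumbel copulas with parameter $\vartheta>1$.*

*Assumption 3 holds for normal and sinh–arcsinh marginals if $Y^{(j)}$ has sufficiently many moments, and for log-normal marginals if $\log Y^{(j)}$ does.*

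*Proof.* Call a smooth function *tame* if it and each of its derivatives have polynomial growth, uniformly over compact parameter sets. Sums, products and compositions of tame functions are tame.

Let a density $f(z;a)$ on $\mathbb R$, with distribution function $F$, have a tame logarithm and satisfy $\partial_z^2\log f\le-1$. Integrating $f$ over $[z-1,z]$ shows that $-\log F$ and $f/F$ have polynomial growth. For $Z\sim f$ we have $\mathbb E(e^{Z^2/4}\mid Z\le z)\le C/F(z)$, so the moments of $Z$ given $Z\le z$ have polynomial growth. This bounds $\partial_a^kF/F$ polynomially, while derivatives involving $z$ are controlled by $f/F$. Hence $\log F$ is tame, and so is $\log(1-F)$ by symmetry.

By log-concavity, $\partial_z\lambda(F)=f/F+f/(1-F)$ is at least twice the density at the median. Implicit differentiation then shows that the inverse of $\lambda\circ F$ is tame.

Apply this first to the standard normal distribution function $\Phi$, and then to the density $2\Phi'(z)\Phi(az)$. The skew-normal log copula density is a tame joint log density minus tame marginal log densities, evaluated at these inverses. It is therefore tame. The Gaussian copula is a special case.

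For the Archimedean families, let $t_j=-\log u_j=\log(1+e^{-x_j})$. Each derivative of $t_j$ is bounded by a constant times $t_j$, so $t_j$ and $\log t_j$ are tame. For the Clayton copula,
$$
g=\sum_{k<d}\log(1+k\vartheta)+(1+\vartheta)\sum_jt_j-(d+1/\vartheta)\log\Big(\sum_je^{\vartheta t_j}-d+1\Big).
$$
The argument of the last logarithm is at least each $e^{\vartheta t_j}$, so $g$ is tame.

For the Gumbel copula, let $S=(t_1^\vartheta+t_2^\vartheta)^{1/\vartheta}$. Then $\log S$ is tame, and so is $S$, because $S\le t_1+t_2$. Hence
$$
g=t_1+t_2-S+(\vartheta-1)\log(t_1t_2)+(1-2\vartheta)\log S+\log(S+\vartheta-1)
$$
is tame.

Finally, each marginal listed has the form $\Phi\{z(y;\eta_j)\}$. The functions $z$ and $\log\partial_yz$, and their parameter derivatives, have polynomial growth in $|y|$, or in $|\log y|$ in the log-normal case. Since $\lambda\circ\Phi$ is tame, $B$ can be taken to be a polynomial in these quantities. ∎
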